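\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\g}{\gamma}
\newcommand{\la}{\lambda}

\title{\LARGE\bf Noise Cannot Hide the Jacobian: Sharp Privacy Limits of Weakening-Factor Nash Equilibrium Seeking on Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much privacy the weakening-factor Nash equilibrium seeking algorithm of Wang and Ba\c{s}ar can provide against an eavesdropper. We consider Laplace noise, strongly connected digraphs, and unconstrained games with strongly monotone, Lipschitz, $C^1$ pseudo-gradients. Under every parameter schedule allowed by the algorithm's convergence theorem, no pair of adjacent games has a finite pure privacy budget. Moreover, the messages distinguish the two games without error if their equilibria, or their Jacobians at a common equilibrium, differ. In the latter case the $(\epsilon,\delta)$ budget grows at least in proportion to the sum of the stepsizes, whatever the noise level. For slowly varying schedules these limits are sharp. We find the exact growth constant and, when the Jacobians are locally Lipschitz, show that every remaining pair has infinite-horizon budget $\Theta(\log(1/\delta))$ as $\delta\to0$. For the same schedules, scaling the noise up makes every adjacent pair distinguishable with error probability tending to zero.
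\end{abstract}

\section{Introduction}
In distributed Nash equilibrium (NE) seeking under partial-decision information, players repeatedly send estimates of the joint decision to their neighbors. These messages carry information about the players' cost functions, and differential privacy (DP) is the usual way to limit what an eavesdropper learns from them.

Early private algorithms for optimization \cite{huang} and for aggregative games \cite{ye} keep the cumulative budget finite by using summable stepsizes, and thereby give up exact convergence. Wang and Ba\c{s}ar \cite{wb} instead multiply the interaction by a vanishing weakening factor $\g_k$ (see also \cite{wn}). Their algorithm converges on unbalanced digraphs with non-summable stepsizes $\la_k$, even when the noise scale $\nu_k$ grows. They also state that its pure budget is finite when $\sum_k\la_k/\nu_k<\infty$, and can be made arbitrarily small by scaling the noise up. Later work in this line protects only pairs of games whose gradients agree near the NE \cite[Def.~7]{cw}.

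Existing negative results do not cover such pairs. The closest one, due to Nozari, Tallapragada, and Cort\'es \cite[Prop.~IV.2]{ntc}, excludes pure DP for asymptotically stable message-perturbing algorithms. It requires vanishing noise and two problems with different solutions. For polymatrix games, \cite{lfo} excludes high accuracy with a vanishing budget when all channels are overheard. Neither result says what the messages reveal beyond the equilibrium.

In this paper, we answer that question for the algorithm of \cite{wb}, for smooth, strongly monotone, unconstrained games. Theorem~\ref{th:lower} is a lower bound for \emph{all} schedules meeting the convergence conditions of \cite{wb}, however irregular. Pure DP fails for every adjacent pair, and a change in the Jacobian at the NE costs a budget of order at least $\sum_{k\le T}\la_k$ for every $\delta<1$. Theorem~\ref{th:sharp} shows that slowly varying schedules attain this order. It also shows that they protect changes that vanish quadratically at the NE, with budget $\Theta(\log(1/\delta))$. Theorem~\ref{th:noise} shows that, for these schedules, scaling the noise up eventually destroys privacy for every pair. To our knowledge, these are the first sharp privacy bounds for this algorithm. We make no claim about other protocols.

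The following heuristic explains the results. The noise keeps the iterates at distance about $s_k=\g_k\nu_k/\sqrt{\la_k}$ from the NE, so it probes the cost functions as well as masking them. A gradient change vanishing to order $r$ at the NE then yields total information $\sum_k\la_ks_k^{2(r-1)}$. For $r=1$ the noise cancels and we get $\sum_k\la_k$, which the convergence conditions require to be infinite. For $r=2$ we get $\sum_k\g_k^2\nu_k^2$, which they require to be finite.

Several ingredients are classical. Proposition~\ref{pr:general} is a quantitative form of the dichotomy of Kakutani \cite{kak} and of Kabanov, Liptser, and Shiryaev \cite{kls}. Lai and Robbins \cite{lr} showed that the fluctuations of a scalar Robbins--Monro scheme identify the slope at the root, and limits of weighted empirical covariances appear in \cite{pel}. In our setting the gradients are seen only through a second, faster recursion, and the lower bound has to hold without any regularity of the schedule.

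{\bf Notations:} We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random vector. A term $o_{L^p}(a_k)$ has $L^p$ norm $o(a_k)$. The standard Laplace density is $e^{-|t|}/2$. We set $\psi(t)=\min\{t,t^2\}$ for $t\ge0$. Positive constants $c,C$ may change from line to line.

\section{Problem Formulation and Preliminaries}
\subsection{On Networked Nash Games}
There are $m\ge2$ players. Player $j$ chooses $x_j\in\R^{d_j}$ and has cost $f_j(x)$, where $x\in\R^D$ is the joint decision. Let $R_jx=x_j$, $F_j=\nabla_{x_j}f_j$, and $\phi=(F_1,\dots,F_m)$.

\begin{assumption}\label{as:game}
The map $\phi$ is continuously differentiable and $K$-Lipschitz on $\R^D$, and $(\phi(x)-\phi(y))^T(x-y)\ge\mu|x-y|^2$ for some $\mu>0$ and all $x,y$.
\end{assumption}

The NE $x^*$ is then the unique zero of $\phi$. Put $A=\nabla\phi(x^*)$.

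\begin{assumption}\label{as:graph}
The matrix $L\in\R^{m\times m}$ has nonnegative off-diagonal entries, zero row sums, and $\ell_j\triangleq-L_{jj}\in(0,1)$. Its digraph is strongly connected.
\end{assumption}

Both assumptions are in force throughout. Let $\pi>0$ satisfy $\pi^TL=0$ and $\sum_j\pi_j=1$, and let $\Pi={\rm diag}(\pi_jI_{d_j})$. Since $A+A^T$ is positive definite, $\Pi^{-1}$ is a Lyapunov matrix for $-\Pi A$. Hence the eigenvalues of $\Pi A$ have positive real parts.

We use the following three facts.

\begin{lemma}[a consequence of \cite{rs}]\label{le:rs}
Let $v_k\ge0$ be adapted, with $\E[v_{k+1}|\mathcal F_k]\le(1+a_k-\alpha_k)v_k+a_k'$ for large $k$. Suppose $a_k,a_k',\alpha_k\ge0$ are deterministic, $\sum(a_k+a_k')<\infty$, and $\sum\alpha_k=\infty$. Then $v_k\to0$ almost surely.
\end{lemma}

Let $\alpha_k>0$, $\alpha_k\to0$, and $\sum\alpha_k=\infty$. For nonnegative sequences, we say that $u_k$ is \emph{$\alpha$-driven by} $a_k$ if $u_{k+1}\le C(u_k+a_k)$ for all $k$, and
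\[
u_{k+1}\le(1-c\alpha_k)u_k+C\alpha_ka_k\quad\text{for all large }k.
\]

\begin{lemma}\label{le:avg}
Let $u_k$ be $\alpha$-driven by $a_k$.
\begin{enumerate}
\item If $v_k>0$ and $v_{k+1}/v_k=1+o(\alpha_k)$, then $u_k/v_k$ is $\alpha$-driven by $a_k/v_k$. Moreover, $a_k=O(v_k)$ implies $u_k=O(v_k)$, and $a_k=o(v_k)$ implies $u_k=o(v_k)$.
\item If $u_0=0$ and $\alpha_{k+1}/\alpha_k=1+o(\alpha_k)$, then $\sum_{k\le T}\psi(u_k)\le C\sum_{k\le T}\psi(a_k)$ for all $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1), divide by $v_{k+1}$, use $(1-c\alpha_k)(1+o(\alpha_k))\le1-c\alpha_k/2$, and iterate. For 2), the function $\tilde\psi(t)=t^2/(1+t)$ is convex and increasing, and lies between $\psi/2$ and $\psi$. By convexity, $\tilde\psi(u_k)$ is $\alpha$-driven by $\psi(a_k)$. Statement 1) with $v_k=\alpha_k$ gives, for large $k$,
\[
\frac{\tilde\psi(u_{k+1})}{\alpha_{k+1}}\le\frac{\tilde\psi(u_k)}{\alpha_k}-c\tilde\psi(u_k)+C\psi(a_k).
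\]
Sum this inequality, and bound the finitely many initial terms using $u_{k+1}\le C(u_k+a_k)$.
\end{proof}

\begin{lemma}[Talagrand \cite{tal}; see also \cite{mau}]\label{le:tal}
Let $\xi\in\R^n$ have independent standard Laplace entries, let $\mathcal A$ be a closed set with $\PP(\xi\in\mathcal A)\ge1/2$, and let $t>0$. With probability at least $1-2e^{-t}$, one can write $\xi=\xi^\circ+h$ with $\xi^\circ\in\mathcal A$ and $\sum_r\psi(|h_r|)\le Ct$. The constant $C$ is absolute.
\end{lemma}

\subsection{On Differential Privacy}
\begin{definition}
Two games on the same graph, both satisfying Assumption~\ref{as:game}, are \emph{adjacent} if $F_j=F_j'$ for all $j$ except one player $i$, for whom $\Delta\triangleq F_i-F_i'$ is not identically zero.
\end{definition}

We write $\ell=\ell_i$. When the two games have the same NE, we write $B=\nabla\Delta(x^*)$. As in \cite{wb}, both games start from the same fixed state and the eavesdropper sees all messages. Let $\PP$ and $\PP'$ be the two laws of the message sequence.

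\begin{definition}
For $T\le\infty$ and $\delta\in[0,1)$, the \emph{budget} $\epsilon_T(\delta)$ of an ordered adjacent pair is the least $\epsilon\ge0$ such that $\PP(O)\le e^\epsilon\PP'(O)+\delta$ for all events $O$ determined by the messages up to iteration $T$. It is $\infty$ if there is no such $\epsilon$.
\end{definition}

An algorithm is $(\epsilon,\delta)$-DP on a family of pairs when all their budgets are at most $\epsilon$. Pure DP is the case $\delta=0$. Approximation by finite-horizon events gives $\epsilon_\infty(\delta)=\sup_T\epsilon_T(\delta)$. If $\PP$ and $\PP'$ are mutually singular, written $\PP\perp\PP'$, then some test tells the games apart without error, and $\epsilon_\infty(\delta)=\infty$ for every $\delta<1$.

\section{The weakening-factor NE seeking algorithm}
Player $j$ keeps a vector $x_{(j)}^k\in\R^D$, which contains its own decision and its estimates of the other decisions.

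\noindent\rule{\columnwidth}{0.5pt}

\noindent\textbf{Algorithm 1 (Wang and Ba\c{s}ar \cite{wb})}

\noindent For $k=0,1,\dots$, each player $j$ draws $\xi_{(j)}^k\in\R^D$ with independent standard Laplace entries, sends $y_{(j)}^k=x_{(j)}^k+\nu_k\xi_{(j)}^k$ to its out-neighbors, and sets
\begin{equation}\label{eq:alg}
\begin{aligned}
x_{(j)}^{k+1}={}&(1-\g_k\ell_j)x_{(j)}^k+\g_k\textstyle\sum_{l\ne j}L_{jl}y_{(l)}^k\\
&-\la_kR_j^TF_j(x_{(j)}^k).
\end{aligned}
\end{equation}
\noindent\rule{\columnwidth}{0.5pt}

We abbreviate
\[
\sigma_k=\g_k\nu_k,\quad s_k=\frac{\sigma_k}{\sqrt{\la_k}},\quad q_k=\frac{\la_k}{\sigma_k},\quad\Lambda_T=\sum_{k\le T}\la_k.
\]

\begin{definition}
A deterministic positive schedule $(\g_k,\la_k,\nu_k)$ is \emph{admissible} if
\[
\textstyle\sum\g_k=\sum\la_k=\infty,\qquad\sum(\g_k^2+\la_k^2/\g_k+\sigma_k^2)<\infty.
\]
It is \emph{slowly varying} if, in addition, each of $\g_{k+1}/\g_k$, $\la_{k+1}/\la_k$, and $\nu_{k+1}/\nu_k$ is $1+o(\la_k)$.
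\end{definition}

Admissibility is exactly what \cite[Thm.~1]{wb} asks of the schedule. Every admissible power-law schedule with $\la_k\propto(k+1)^{-b}$ and $b<1$ is slowly varying. One example is
\begin{equation}\label{eq:sched}
\g_k=(k+1)^{-0.7},\ \ \la_k=(k+1)^{-0.9},\ \ \nu_k=(k+1)^{0.15}.
\end{equation}

Cut time into consecutive blocks $\mathcal B_n=[p_n,p_{n+1})$, $n\ge0$, ending each block as soon as its stepsizes sum to at least one. Admissibility gives $\la_k\to0$, so these sums tend to one. For a slowly varying schedule, $s_k^2$ and $\la_k/\g_k$ change by a factor $1+o(1)$ within a block, and both are summable against $\la_k$. Hence
\begin{equation}\label{eq:slow}
s_k\to0,\qquad\la_k/\g_k\to0\qquad\text{(slowly varying case)}.
\end{equation}

Stack the states into $X^k\in\R^{mD}$ and the noises into $\xi^k$. Let $\bL=L\otimes I_D$, let $\bL_o$ be its off-diagonal part, and let $\bF(X)=(R_j^TF_j(x_{(j)}))_j$. Then
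\begin{equation}\label{eq:stack}
\begin{aligned}
X^{k+1}&=\Phi_k(X^k)+\sigma_k\bL_o\xi^k,\\
\Phi_k(X)&\triangleq(I+\g_k\bL)X-\la_k\bF(X).
\end{aligned}
\end{equation}
Put $\bar X=\sum_j\pi_jx_{(j)}$, $X_\perp=X-\one\otimes\bar X$, and $X^*=\one\otimes x^*$. Since $\pi^TL=0$,
\begin{equation}\label{eq:mean}
\bar X^{k+1}=\bar X^k-\la_k\textstyle\sum_j\pi_jR_j^TF_j(x_{(j)}^k)+\sigma_kw^k.
\end{equation}
Here $w^k=\sum_j\pi_j\ell_j\xi_{(j)}^k$ has covariance $\beta I_D$, with $\beta=2\sum_j\pi_j^2\ell_j^2$.

\section{A General Distinguishability Result}
By (\ref{eq:alg}), the past messages and the game determine the current states. Feed the same messages to two adjacent games. Their states then agree except in player $i$'s own decision. Writing $x_{(i)}'^k=x_{(i)}^k+R_i^T\eta^k$, we have $\eta^0=0$ and
\begin{equation}\label{eq:eta}
\begin{aligned}
\eta^{k+1}&=(1-\g_k\ell)\eta^k+\la_kg^k,\\
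g^k&\triangleq F_i(x_{(i)}^k)-F_i'(x_{(i)}^k+R_i^T\eta^k).
\end{aligned}
\end{equation}
Note that $|g^k-\Delta(x_{(i)}^k)|\le K|\eta^k|$. Summing (\ref{eq:eta}) gives
\begin{equation}\label{eq:sum}
\ell\sum_{p\le k<p'}\g_k\eta^k=\eta^p-\eta^{p'}+\sum_{p\le k<p'}\la_kg^k,
\end{equation}
and convexity gives, for large $k$,
\begin{equation}\label{eq:eta2}
|\eta^{k+1}|^2\le(1-\g_k\ell)|\eta^k|^2+\frac{\la_k^2}{\g_k\ell}|g^k|^2.
\end{equation}
Let $b^k=\eta^k/\nu_k$, which depends only on the messages before iteration $k$. The log-likelihood ratio of $\PP$ to $\PP'$ up to iteration $T$ is
\begin{equation}\label{eq:Z}
Z_T=\textstyle\sum_{k\le T}\big(|R_i\xi_{(i)}^k-b^k|_1-|R_i\xi_{(i)}^k|_1\big),
\end{equation}
where $\xi_{(i)}^k=(y_{(i)}^k-x_{(i)}^k)/\nu_k$. Define $H_T=\sum_{k\le T}\psi(|b^k|)$.

\begin{proposition}\label{pr:general}
The following statements hold for all $t>0$.
\begin{enumerate}
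\item With $c,C$ depending only on $D$,
\begin{align*}
\PP(Z_T\le cH_T-t\text{ for some }T)&\le e^{-t/2},\\
\PP(Z_T\ge CH_T+t\text{ for some }T)&\le e^{-t},\\
\PP'(Z_T\ge t\text{ for some }T)&\le e^{-t}.
\end{align*}
In particular, $\PP\perp\PP'$ if $\PP(H_\infty=\infty)=1$.
\item If $\PP(Z_T>t)\le\delta$, then $\epsilon_T(\delta)\le t$. If $\PP(Z_T\ge t)\ge\rho>\delta$, then $\epsilon_T(\delta)\ge t+\log(1-\delta/\rho)$.
\item For every finite nonempty set $\mathcal B$ of iterations,
\[
\sum_{k\in\mathcal B}\psi(|b^k|)\ge\psi\left(\frac{|\sum_{k\in\mathcal B}\g_k\eta^k|}{(\sum_{k\in\mathcal B}\sigma_k^2)^{1/2}}\right).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
1) For a scalar standard Laplace variable $\xi$ and $z=|\xi-b|-|\xi|$, direct integration gives
\begin{align*}
\E e^{-z/2}&=(1+|b|/2)e^{-|b|/2}\le e^{-c\psi(|b|)},\\
\E e^{z}&=(2e^{|b|}+e^{-2|b|})/3\le e^{C\psi(|b|)}.
\end{align*}
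Thus, after adjusting the constants, $e^{(cH_T-Z_T)/2}$ and $e^{Z_T-CH_T}$ are $\PP$-supermartingales. Also, $e^{Z_T}$ is a $\PP'$-martingale. The maximal inequality gives the three bounds. If $\PP(H_\infty=\infty)=1$, the event $\{\sup_TZ_T=\infty\}$ has $\PP$-probability one and $\PP'$-probability zero.

2) The first claim follows by splitting any event according to whether $Z_T>t$. For the second, the event $O=\{Z_T\ge t\}$ satisfies $\PP'(O)\le e^{-t}\PP(O)$.

3) We have $\g_k\eta^k=\sigma_kb^k$. Apply the Cauchy--Schwarz inequality and the subadditivity of $t\mapsto\psi(\sqrt t)$.
\end{proof}

\section{Convergence Estimates for Algorithm 1}
We split the state into its average and its disagreement, as is standard (see, e.g., \cite{pavel}), and use the inner-product norm
\[
\|X\|^2=\bar X^T\Pi^{-1}\bar X+\textstyle\sum_j\pi_j|x_{(j)}-\bar X|^2.
\]
The weight $\Pi^{-1}$ lets us use monotonicity when $\pi$ is not uniform. The almost sure convergence below is the conclusion of \cite[Thm.~1]{wb}. Expectations are under $\PP$ unless stated otherwise.

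\begin{lemma}\label{le:contr}
Let the schedule be admissible. For $X,\tilde X\in\R^{mD}$, put $U=X-\tilde X$ and $U^+=\Phi_k(X)-\Phi_k(\tilde X)$.
\begin{enumerate}
\item For large $k$, we have $\|I+\g_k\bL\|\le1$, $\|U^+\|\le(1+C\la_k)\|U\|$, and
\begin{equation}\label{eq:fast}
\|U_\perp^+\|^2\le(1-c\g_k)\|U_\perp\|^2+C(\la_k^2/\g_k)\|U\|^2.
\end{equation}
\item If also $\tilde X_\perp=0$, then $\|U^+\|^2\le(1-c\la_k+C\la_k^2/\g_k)\|U\|^2$.
\item $X^k\to X^*$ almost surely and in $L^2$, and $\eta^k\to0$ in $L^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The vector $\bL U=\bL U_\perp$ has average zero. By $\pi^TL=0$ and strong connectivity,
\[
\langle U_\perp,\bL U_\perp\rangle=-\tfrac12\textstyle\sum_{j\ne l}\pi_jL_{jl}|u_{(j)}-u_{(l)}|^2\le-c\|U_\perp\|^2.
\]
So, for large $k$, $I+\g_k\bL$ preserves $\bar U$ and contracts $U_\perp$ by a factor $1-c\g_k$. Statement 1) follows from the Lipschitz property of $\bF$, using convexity as in (\ref{eq:eta2}).

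If $\tilde X=\one\otimes\tilde x$, the average of $\bF(X)-\bF(\tilde X)$ is $\Pi(\phi(\bar X)-\phi(\tilde x))+O(\|U_\perp\|)$. Strong monotonicity and (\ref{eq:fast}) then give
\begin{align*}
\|U^+\|^2\le{}&(1+C\la_k^2/\g_k)\|U\|^2-2\mu\la_k|\bar U|^2\\
&-c\g_k\|U_\perp\|^2+C\la_k|\bar U|\|U_\perp\|.
\end{align*}
The last term is at most $\frac c2\g_k\|U_\perp\|^2+C(\la_k^2/\g_k)\|U\|^2$. Since $\min\{\la_k,\g_k\}\ge\la_k-\la_k^2/\g_k$, statement 2) follows.

For 3), take $\tilde X=X^*=\Phi_k(X^*)$. The noise adds at most $C\sigma_k^2$ to the conditional second moment. Lemma~\ref{le:rs} therefore applies to $\|X^k-X^*\|^2$ and to its expectation. By (\ref{eq:eta2}) and $\E|g^k|^2\le C(1+\E|\eta^k|^2)$, it also applies to $\E|\eta^k|^2$.
\end{proof}

For a slowly varying schedule, (\ref{eq:slow}) and (\ref{eq:eta}) show that
\begin{equation}\label{eq:driven}
|\eta^k|\text{ is $\g$-driven by }(\la_k/\g_k)|\Delta(x_{(i)}^k)|,
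\end{equation}
with deterministic constants. The next lemma bounds the nonlinear error by a seminorm of the noise.

\begin{lemma}\label{le:mom}
Fix a slowly varying schedule, and run Algorithm 1 with noise scale $\kappa\nu_k$, where $\kappa\ge1$. Let $\sigma_k,s_k,q_k$ refer to $\kappa=1$. The following hold with $C$ independent of $\kappa$.
\begin{enumerate}
\item There are seminorms $J_k$ of $(\xi^0,\dots,\xi^{k-1})$ such that
\[
\|X^k-X^*\|\le C(s_k+\kappa J_k(\xi)),\quad\|J_k(\xi)\|_{L^4}\le Cs_k.
\]
For every sequence $h$, they satisfy $\sum_{k\le T}\psi(q_kJ_k(h))\le C\sum_{k\le T}\psi(|h^k|)$.
\item $\E\|X_\perp^k\|^2\le C\kappa^2s_k^2\la_k/\g_k$. If the two games have the same NE, then $\|\eta^k\|_{L^4}\le C\kappa s_k\la_k/\g_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define a linear function of the noise by $N^0=0$ and
\[
N^{k+1}=(1-\la_k)(I+\g_k\bL)N^k+\sigma_k\bL_o\xi^k,
\]
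and let $n_k=\|N^k\|$. The vector $Y^k=X^k-\kappa N^k$ satisfies $\|Y^{k+1}-\Phi_k(Y^k)\|\le C\kappa\la_kn_k$. By Lemma~\ref{le:contr} and (\ref{eq:slow}), for large $k$,
\[
\|Y^{k+1}-X^*\|\le(1-c\la_k)\|Y^k-X^*\|+C\kappa\la_kn_k.
\]
Decrease $c$ so that $c\la_k\le1/2$ for all $k$. Set $r_0=0$, $r_{k+1}=(1-c\la_k)r_k+\la_kn_k$, and $J_k=n_k+r_k$. The initial steps cost only a constant factor, and $\prod_{j<k}(1-c\la_j)=O(s_k)$. This proves the pathwise bound.

Since the noise is symmetric and $\sigma_k^2=\la_ks_k^2$, for large $k$,
\begin{align*}
\E n_{k+1}^4&\le(1-\la_k)\E n_k^4+C\sigma_k^2\E n_k^2+C\sigma_k^4\\
&\le(1-\la_k/2)\E n_k^4+C\la_ks_k^4.
\end{align*}
Lemma~\ref{le:avg} gives $\|n_k\|_{L^4}=O(s_k)$, and then $\|r_k\|_{L^4}=O(s_k)$. For a sequence $h$, the sequence $q_kn_k(h)$ is $\la$-driven by $|h^k|$, and $q_kr_k(h)$ is $\la$-driven by $q_kn_k(h)$. The second statement of Lemma~\ref{le:avg} completes 1).

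By (\ref{eq:fast}) with $\tilde X=X^*$, the sequence $\kappa^{-2}\E\|X_\perp^k\|^2$ is $\g$-driven by $s_k^2\la_k/\g_k$. If the NE is common, then $|\Delta(x)|\le2K|x-x^*|$. By (\ref{eq:driven}), $\kappa^{-1}\|\eta^k\|_{L^4}$ is then $\g$-driven by $s_k\la_k/\g_k$. Lemma~\ref{le:avg} gives 2).
\end{proof}

\section{Privacy Analysis of Algorithm 1}
\subsection{A Lower Bound for Every Admissible Schedule}
For an irregular schedule, $s_k$ need not describe the error. We instead compare the noise injected in one block, which perturbs the state, with the noise in the next block, which masks the response. Let $S_n^2=\sum_{k\in\mathcal B_n}\sigma_k^2$, and call $n$ \emph{good} if $S_{n+1}\le2S_n$. Since $S_n\to0$, infinitely many $n$ are good.

\begin{proposition}\label{pr:block}
Suppose two adjacent games have the same NE and $B\ne0$. There is $C_*\ge1$, depending only on $L$, $A$, $B$, and the dimensions, such that for every admissible schedule and every $\theta>0$,
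\[
\limsup_{n\to\infty,\ n\text{ good}}\PP\Big(\Big|\sum_{k\in\mathcal B_{n+1}}\g_k\eta^k\Big|\le\theta S_n\Big)\le C_*\theta.
\]
\end{proposition}
\begin{proof}
Fix a large good $n$, and write $p=p_n$ and $S=S_n$. Unmarked sums run over $\mathcal B_n\cup\mathcal B_{n+1}$, so $\sum\la_k\le3$ and $\sum\sigma_k^2\le5S^2$. All estimates are uniform in $p\le k\le p_{n+2}$ as $n\to\infty$.

Part I: Comparison with a noiseless continuation.

Let $(\tilde X^k,\tilde\eta^k,\tilde g^k)$ solve (\ref{eq:stack}) and (\ref{eq:eta}) from $(X^p,\eta^p)$ with the noise switched off. Put $U^k=X^k-\tilde X^k$ and $e^k=\eta^k-\tilde\eta^k$. Lemma~\ref{le:contr} gives $\E\|U^{k+1}\|^2\le(1+C\la_k)\E\|U^k\|^2+C\sigma_k^2$, and hence $\E\|U^k\|^2\le CS^2$. Adding the noise term $C\sigma_k^2$ to (\ref{eq:fast}) and summing yields $\sum\g_k\E\|U_\perp^k\|^2\le CS^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:perp}
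\sum\la_k\E\|U_\perp^k\|\le CS\Big(\sum\la_k^2/\g_k\Big)^{1/2}=o(S).
\end{equation}
The pair $(e^k,g^k-\tilde g^k)$ obeys (\ref{eq:sum}) and (\ref{eq:eta2}). We also have $e^p=0$ and $|g^k-\tilde g^k|\le C(\|U^k\|+|e^k|)$. Therefore
\begin{equation}\label{eq:e}
\E|e^k|^2\le CS^2\sum\la_j^2/\g_j=o(S^2).
\end{equation}

Part II: Linearization of the difference.

By Lemma~\ref{le:contr} and Part I, every point at which either trajectory evaluates a gradient tends to $x^*$ in $L^2$. The Jacobians are bounded and continuous. Their averages over the segments joining these points thus tend in $L^2$ to their values at $x^*$. By the Cauchy--Schwarz inequality and (\ref{eq:e}),
\begin{align*}
F_j(x_{(j)}^k)-F_j(\tilde x_{(j)}^k)&=R_jAu_{(j)}^k+o_{L^1}(S),\\
g^k-\tilde g^k&=Bu_{(i)}^k+o_{L^1}(S).
\end{align*}
Use (\ref{eq:perp}) to replace each $u_{(j)}^k$ by $\bar U^k$. Then (\ref{eq:mean}) gives
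\[
\bar U^{k+1}=(I-\la_k\Pi A)\bar U^k+\sigma_kw^k+\rho^k,\quad\textstyle\sum\E|\rho^k|=o(S),
\]
while (\ref{eq:sum}) and (\ref{eq:e}) give
\[
\ell\sum_{k\in\mathcal B_{n+1}}\g_ke^k=B\sum_{k\in\mathcal B_{n+1}}\la_k\bar U^k+o_{L^1}(S).
\]
The transition matrices over the two blocks are bounded, so
\begin{equation}\label{eq:lin}
\ell\sum_{k\in\mathcal B_{n+1}}\g_k\eta^k=V+\sum\sigma_jM_jw^j+o_{L^1}(S).
\end{equation}
Here $V=\ell\sum_{k\in\mathcal B_{n+1}}\g_k\tilde\eta^k$ depends only on the noise before time $p$, and the matrices
\[
M_j=B\sum_{k\in\mathcal B_{n+1},\,k>j}\la_k\prod_{j<l<k}(I-\la_l\Pi A)
\]
are deterministic.

Part III: Anti-concentration.

Since $\la_k\to0$, uniformly over $j\in\mathcal B_n$ we have
\[
M_j=B\Big(\int_0^1e^{-t\Pi A}dt\Big)e^{-t_j\Pi A}+o(1)
\]
for some $t_j\in[0,2]$. The integral equals $(\Pi A)^{-1}(I-e^{-\Pi A})$ and is invertible. Fix a unit vector $v$ with $B^Tv\ne0$. Then $|M_j^Tv|\ge c$ for $j\in\mathcal B_n$ and large $n$, where $c$ does not depend on the schedule.

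It follows that $v^T\sum\sigma_jM_jw^j$ is a linear combination of independent standard Laplace variables, with a coefficient vector $a$ satisfying $|a|\ge cS$. Its characteristic function is $\prod_r(1+a_r^2t^2)^{-1}\le(1+|a|^2t^2)^{-1}$. By Fourier inversion, its density is at most $1/(2|a|)$. It is independent of $V$, so
\[
\PP\Big(\Big|v^TV+v^T\sum\sigma_jM_jw^j\Big|\le2\theta S\Big)\le2\theta/c.
\]
The remainder in (\ref{eq:lin}) exceeds $\theta S$ with probability $o(1)$. As $\ell<1$, the claim follows.
\end{proof}

\begin{theorem}\label{th:lower}
Under Assumptions \ref{as:game} and \ref{as:graph}, the following hold for every admissible schedule, initial state, and adjacent pair.
\begin{enumerate}
\item $\epsilon_\infty(0)=\infty$.
\item If the two equilibria differ, then $\PP\perp\PP'$.
\item If the equilibria coincide and $B\ne0$, then $\PP\perp\PP'$, and for every $\delta\in[0,1)$,
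\[
\liminf_{T\to\infty}\epsilon_T(\delta)/\Lambda_T\ge c_*(1-\delta)^2.
\]
The constant $c_*>0$ depends only on $L$, $A$, $B$, and the dimensions.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Pick $x^\circ$ with $\Delta(x^\circ)\ne0$. By (\ref{eq:alg}), the messages of one in-neighbor of $i$ can be chosen so that $x_{(i)}^k=x^\circ$ for all $k\ge1$. Also choose $y_{(i)}^k=x_{(i)}^k$. Along this message sequence, (\ref{eq:eta2}) and Lemma~\ref{le:rs} give $\eta^k\to0$, so $g^k\to\Delta(x^\circ)$. By (\ref{eq:Z}) and (\ref{eq:sum}),
\[
Z_T=\sum_{k\le T}|b^k|_1\ge\frac{|\sum_{k\le T}\g_k\eta^k|}{\sup_k\sigma_k}\longrightarrow\infty.
\]
Both finite-horizon densities are positive and continuous, so $\epsilon_T(0)$ is at least this value of $Z_T$.

2) The series $\sum_k\sigma_k\xi_{(1)}^k$ converges almost surely, and $X^k\to X^*$. Hence $\sum_{k\le T}\g_ky_{(1)}^k/\sum_{k\le T}\g_k$ converges almost surely to the NE of the game being played.

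3) Put $a_n=S_n/S_{n+1}$. Since $S_N\to0$, the arithmetic--geometric mean inequality gives, for large $N$,
\[
\textstyle\sum_{n<N}a_n\ge N(S_0/S_N)^{1/N}\ge N.
\]
An index that is not good has $a_n<1/2$. The good indices $n<N$ therefore have total weight $\sum a_n\ge N/2$.

Fix $\theta\in(0,1]$, and say that a good $n$ \emph{fails} if the event in Proposition~\ref{pr:block} occurs. If $n$ does not fail, Proposition~\ref{pr:general} shows that $\mathcal B_{n+1}$ contributes at least $\psi(\theta a_n)\ge\theta^2a_n/2$ to $H$. By Markov's inequality, the failing indices carry more than half of the good weight with probability at most $2C_*\theta+o(1)$. Otherwise $H_{p_{N+1}}\ge\theta^2N/8$. Since $\Lambda_{p_N}/N\to1$,
\[
\liminf_{T\to\infty}\PP(H_T\ge\theta^2\Lambda_T/9)\ge1-2C_*\theta.
\]
Letting $\theta\to0$ shows that $H_\infty=\infty$ almost surely, so $\PP\perp\PP'$.

Now take $\theta=(1-\delta)/(4C_*)$. The first bound in Proposition~\ref{pr:general}, with $t=\sqrt{\Lambda_T}$, gives $Z_T\ge c\theta^2\Lambda_T/10$ with probability at least $(1+\delta)/2-o(1)$. Statement 2) of that proposition finishes the proof.
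\end{proof}

\begin{remark}
The privacy theorem \cite[Thm.~2]{wb} assumes gradients bounded on all of $\R^D$, which is incompatible with strong monotonicity. That assumption is used there only to bound the difference of two gradients. Replacing it by a bound on $\Delta$ does not restore the conclusion. Indeed, statement 1) covers arbitrarily small, compactly supported $\Delta$, including those that vanish near the NE. The sensitivity calculation in \cite{wb} infers equal states from equal noisy messages, and so omits the term $(1-\g_k\ell)\eta^k$ in (\ref{eq:eta}).
\end{remark}

\subsection{Matching Bounds for Slowly Varying Schedules}
\begin{theorem}\label{th:sharp}
Under Assumptions \ref{as:game} and \ref{as:graph}, let the schedule be slowly varying, and let two adjacent games have the same NE.
\begin{enumerate}
\item Let $\Xi$ solve $\Pi A\,\Xi+\Xi A^T\Pi=\beta I_D$. For every $\delta\in(0,1)$,
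\begin{equation}\label{eq:rate}
\lim_{T\to\infty}\frac{\epsilon_T(\delta)}{\Lambda_T}=\frac{{\rm tr}(B\,\Xi B^T)}{2\ell^2}.
\end{equation}
In particular, the limit does not depend on the schedule.
\item If $|\Delta(x)|\le M|x-x^*|^2$ for all $x$, then $\epsilon_\infty(\delta)\le C\log(2/\delta)$ for all $\delta\in(0,1)$. Here $C$ depends only on $L$, the dimensions, the schedule, $\mu$, $K$, $M$, and an upper bound on $\|X^0-X^*\|$.
\item In all cases, $\liminf_{\delta\to0}\epsilon_\infty(\delta)/\log(1/\delta)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Let $z^k=(\bar X^k-x^*)/s_k$. By Lemma~\ref{le:mom}, $z^k$ is bounded in $L^4$, and both $X_\perp^k$ and $\eta^k$ are $o_{L^2}(s_k)$. Linearizing at $x^*$, with H\"older's inequality for the remainders, gives $g^k/s_k=Bz^k+o_{L^2}(1)$ and
\begin{equation}\label{eq:z}
z^{k+1}=z^k-\la_k\Pi Az^k+\sqrt{\la_k}\,w^k+o_{L^2}(\la_k).
\end{equation}
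With $Q_k=z^k(z^k)^T$, it follows that
\[
Q_{k+1}-Q_k=\la_k(\beta I-\Pi AQ_k-Q_kA^T\Pi)+D_k+o_{L^1}(\la_k),
\]
where the $D_k$ are martingale differences with second moments $O(\la_k)$. Sum over $k\le T$ and divide by $\Lambda_T$. Since the Lyapunov operator is invertible,
\begin{equation}\label{eq:cov}
\textstyle\Lambda_T^{-1}\sum_{k\le T}\la_kQ_k\to\Xi\quad\text{in }L^1.
\end{equation}

Next put $\tau^k=b^k/\sqrt{\la_k}=\g_k\eta^k/(\la_ks_k)$, which is bounded in $L^4$ by Lemma~\ref{le:mom}. Equation (\ref{eq:eta}) becomes
\[
\tau^{k+1}=(1-\g_k\ell)\tau^k+\g_kBz^k+o_{L^2}(\g_k).
\]
By (\ref{eq:z}) and (\ref{eq:slow}), $d^k=\tau^k-Bz^k/\ell$ satisfies
\[
d^{k+1}=(1-\g_k\ell)d^k-\sqrt{\la_k}\,Bw^k/\ell+o_{L^2}(\g_k).
\]
As $w^k$ is centered and independent of $d^k$, this gives $\E|d^{k+1}|^2\le(1-\g_k\ell)\E|d^k|^2+o(\g_k)$. Hence $d^k\to0$ in $L^2$. Together with (\ref{eq:cov}), this yields
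\[
\textstyle\Lambda_T^{-1}\sum_{k\le T}|b^k|^2\to{\rm tr}(B\,\Xi B^T)/\ell^2\quad\text{in }L^1.
\]
Given the past, the $k$th term of (\ref{eq:Z}) has variance at most $|b^k|^2$ and mean
\[
\textstyle\sum_r(|b_r^k|-1+e^{-|b_r^k|})=|b^k|^2/2+O(|b^k|^3).
\]
Since $\E|b^k|^2=O(\la_k)$ and $\E|b^k|^3=o(\la_k)$, the ratio $Z_T/\Lambda_T$ converges in probability to the right side of (\ref{eq:rate}). Statement 2) of Proposition~\ref{pr:general} gives the claim.

2) Fix $T<\infty$. By (\ref{eq:driven}) and Lemma~\ref{le:avg}, $|b^k|$ is $\g$-driven by $q_k|\Delta(x_{(i)}^k)|$. Hence
\begin{equation}\label{eq:H}
H_T\le C\textstyle\sum_{k\le T}\psi\big(q_k|\Delta(x_{(i)}^k)|\big).
\end{equation}
Let $W(\xi)=\sum_{k\le T}q_k^2(s_k+J_k(\xi))^4$. Because $q_k^2s_k^4=\sigma_k^2$ is summable, Lemma~\ref{le:mom} gives $\E W\le C_1$ with $C_1$ independent of $T$. Apply Lemma~\ref{le:tal} to $\mathcal A=\{W\le2C_1\}$. With probability at least $1-2e^{-t}$, we have $\xi=\xi^\circ+h$ with $W(\xi^\circ)\le2C_1$ and $\sum_k\psi(|h^k|)\le Ct$.

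Each $J_k$ is subadditive, and $|\Delta(x)|$ is bounded by both $M|x-x^*|^2$ and $2K|x-x^*|$. Therefore
\[
|\Delta(x_{(i)}^k)|\le C(s_k+J_k(\xi^\circ))^2+CJ_k(h).
\]
Use $\psi(a+a')\le4a^2+4\psi(a')$ in (\ref{eq:H}), and then Lemma~\ref{le:mom}:
\[
H_T\le CW(\xi^\circ)+C\textstyle\sum_{k\le T}\psi(q_kJ_k(h))\le C(1+t).
\]
Proposition~\ref{pr:general} now gives $\PP(Z_T>C(1+t))\le3e^{-t}$. Take $t=\log(3/\delta)$ and let $T\to\infty$. The constants used depend only on the listed quantities.

3) The idea is to shift another player's noise so that the iterates settle where the games differ. Pick $x^\circ$ with $v=\Delta(x^\circ)\ne0$, a player $j\ne i$, and $a\in\R^D$ with $\pi_j\ell_ja=\Pi\phi(x^\circ)$. Let $\QQ$ be the law of the messages in the unprimed game when $q_ka$ is added to each $\xi_{(j)}^k$. Up to time $T$, the relative entropy of $\QQ$ with respect to $\PP$ is at most $CG_T$, where $G_T=\sum_{k\le T}\psi(q_k)$. Since $q_k=\sqrt{\la_k}/s_k$, we have $G_T\to\infty$. Also, $G_{T+1}\le CG_T$.

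Under $\QQ$, (\ref{eq:stack}) gains a term $\la_kE$, where $E$ is a fixed vector with average $\Pi\phi(x^\circ)$. Put $X^\circ=\one\otimes x^\circ$. The vector $\bF(X^\circ)-E$ has average zero, so it equals $\bL V$ for some $V$. Then $Y^k=X^k-(\la_k/\g_k)V$ satisfies
\[
Y^{k+1}-X^\circ=\Phi_k(Y^k)-\Phi_k(X^\circ)+\sigma_k\bL_o\hat\xi^k+o(\la_k).
\]
Here $\hat\xi^k$ is the centered noise, and the bound on the last term is deterministic. By Lemmas \ref{le:contr} and \ref{le:avg}, $X^k\to X^\circ$ in $L^2(\QQ)$. By (\ref{eq:driven}) and (\ref{eq:eta}), we get in turn $\eta^k\to0$, $g^k\to v$, and $\ell b^k/q_k=\ell\g_k\eta^k/\la_k\to v$ in $L^2(\QQ)$.

Markov's inequality now gives $\QQ(H_T\ge cG_T)\to1$. The first bound of Proposition~\ref{pr:general} also holds under $\QQ$, because player $i$'s noise is not shifted. Thus, for a smaller $c$, the events $O_T=\{Z_T\ge cG_T\}$ satisfy $\QQ(O_T)\to1$. Data processing for relative entropy gives
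\[
\QQ(O_T)\log(1/\PP(O_T))\le CG_T+\log2,
\]
so $\PP(O_T)\ge e^{-C_2G_T}$ for large $T$. For small $\delta$, take the largest $T$ with $e^{-C_2G_T}\ge2\delta$. Then $G_T\ge c'\log(1/\delta)$, and Proposition~\ref{pr:general} gives $\epsilon_T(\delta)\ge cG_T-\log2$.
\end{proof}

\begin{corollary}\label{co:dich}
Let the schedule be slowly varying, and let two adjacent games have locally Lipschitz Jacobians. If they have the same NE and the same Jacobian there, then $\PP$ and $\PP'$ are mutually absolutely continuous, and $\epsilon_\infty(\delta)=\Theta(\log(1/\delta))$ as $\delta\to0$. Otherwise, $\PP\perp\PP'$.
\end{corollary}
\begin{proof}
In the first case, $|\Delta(x)|\le M|x-x^*|^2$ for some $M$. This follows from Taylor's theorem near $x^*$ and from the Lipschitz bound elsewhere. Theorem~\ref{th:sharp} then applies to both orderings of the pair, and finiteness of $\epsilon_\infty(\delta)$ for all $\delta>0$ implies absolute continuity. The second case is Theorem~\ref{th:lower}.
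\end{proof}

\begin{remark}
If the gradients agree on a ball of radius $r$ around the NE, as in \cite{cw}, statement 2) of Theorem~\ref{th:sharp} applies with $M=2K/r$. With a slowly varying schedule, Algorithm 1 thus has an infinite-horizon $(\epsilon,\delta)$ guarantee for these pairs, although it has no pure one.
\end{remark}

\subsection{Scaling the Noise Up}
The schedule (\ref{eq:sched}) has $\sum_k\la_k/\nu_k<\infty$. If its noise is multiplied by $\kappa$, the formula in \cite[Thm.~2]{wb} gives a budget of order $1/\kappa$. The true budget tends to infinity.

\begin{theorem}\label{th:noise}
Under Assumptions \ref{as:game} and \ref{as:graph}, fix a slowly varying schedule, an initial state, and any adjacent pair. Run Algorithm 1 with noise scale $\kappa\nu_k$. As $\kappa\to\infty$, the total variation distance between $\PP$ and $\PP'$ tends to one, and $\epsilon_\infty(\delta)\to\infty$ for every $\delta<1$.
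\end{theorem}
\begin{proof}
By Theorem~\ref{th:lower}, we may assume that the NE is common. It suffices to prove that $H_\infty\to\infty$ in $\PP$-probability. Indeed, Proposition~\ref{pr:general} then shows that, for each $t$, the event $\{\sup_TZ_T>t\}$ has $\PP$-probability tending to one and $\PP'$-probability at most $e^{-t}$.

Let $p$ be the first index with $\kappa s_p\le1$, and let $t_k=\sum_{p\le j<k}\la_j$ for $k\ge p$. As $\kappa\to\infty$, we have $p\to\infty$, and $\kappa s_k\to1$ uniformly on bounded ranges of $t_k$. On such ranges, Lemma~\ref{le:mom} shows that $\bar X^k$ is bounded in $L^2$, and that $X_\perp^k$ and $\eta^k$ tend to zero in $L^2$.

The sums $\sum_{p\le j<k}\kappa\sigma_jw^j$ have independent centered increments, with covariance $(1+o(1))\la_j\beta I$ and fourth moments $O(\la_j^2)$. By the functional central limit theorem \cite[Thm.~7.1.4]{ek}, on the clock $t_k$ they converge in law to $\sqrt\beta\,\mathsf W$, where $\mathsf W$ is a standard Brownian motion.

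Every sequence $\kappa\to\infty$ has a subsequence along which $\bar X^p$ converges in law, and it suffices to argue along it. Consider
\[
z(t)=z(0)-\int_0^t\Pi\phi(z(u))\,du+\sqrt\beta\,\mathsf W(t).
\]
By Gr\"onwall's inequality, the solution depends continuously on the initial point and the driving path. By (\ref{eq:mean}), the interpolation of $\bar X^k$ therefore converges in law to $z$ on bounded intervals, with $z(0)$ square integrable and independent of $\mathsf W$.

On each window $\{k:n\le t_k<n+1\}$ we have $\sum\kappa^2\sigma_k^2\to1$. By (\ref{eq:sum}), the window sums $\ell\sum\g_k\eta^k$ converge in law to $\zeta_n=\int_n^{n+1}\Delta(z(t))\,dt$, jointly over any finite set of windows. Statement 3) of Proposition~\ref{pr:general} and $\ell<1$ give, for all $h$ and $N$,
\[
\liminf\PP(H_\infty>h)\ge\PP\big(\textstyle\sum_{n<N}\psi(|\zeta_n|)>h\big).
\]

It remains to show that $\sum_n\psi(|\zeta_n|)=\infty$ almost surely. Pick $x^\circ$ with $v=\Delta(x^\circ)\ne0$. The paths with $|\zeta_0|>|v|/2$ form an open set. This set contains a path from every initial point, namely one that moves quickly to $x^\circ$ and stays there. Since Wiener measure has full support, the probability of the set is positive for every initial point. It is also lower semicontinuous in that point, and hence bounded below on balls.

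It\^o's formula for $(z-x^*)^T\Pi^{-1}(z-x^*)$ gives $\sup_t\E|z(t)|^2<\infty$. By Fatou's lemma, $\liminf_n|z(n)|<\infty$ almost surely. The Markov property and the conditional Borel--Cantelli lemma now give $|\zeta_n|>|v|/2$ infinitely often.
\end{proof}

\section{Examples}
\subsection{Quadratic Games}
An affine pseudo-gradient is determined by $x^*$ and $A$. By Theorem~\ref{th:lower}, any two adjacent strongly monotone quadratic games can therefore be distinguished without error, under every admissible schedule. This includes unconstrained Nash--Cournot games of the form simulated in \cite{wb}.

For a concrete rate, take two players with scalar decisions and $L_{12}=L_{21}=1/2$. Let $\phi(x)=x$ and $F_1'(x)=x_1-ax_2$, with $0<|a|<2$. Then $\beta=1/4$ and $\Xi=I/4$. By (\ref{eq:rate}), $\epsilon_T(\delta)\sim a^2\Lambda_T/2$ for every slowly varying schedule and every $\delta\in(0,1)$.

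\subsection{Harmonic Stepsizes}
Slow variation cannot be dropped from Corollary~\ref{co:dich}. The schedule singled out in \cite[Thm.~2]{wb} exposes higher derivatives as well.

\begin{proposition}\label{pr:harm}
Let $\la_k=(k+1)^{-1}$, $\g_k=(k+1)^{-0.9}$, and $\nu_k=\kappa(k+1)^{0.3}$ with any $\kappa>0$. Let $r\ge2$ be even. On every graph satisfying Assumption~\ref{as:graph} with $m>10r$, there are adjacent $C^\infty$ games with scalar decisions whose pseudo-gradients agree through order $r-1$ at their common NE, and yet $\PP\perp\PP'$.
\end{proposition}
\begin{proof}
Label the players so that $a\triangleq\pi_2\le1/m$. Then $ra<0.1$. Let $f_j=x_j^2/2$ for all $j$, and let $f_1'=f_1-x_1\chi(x_2)$. Here $\chi\ge0$ is smooth and bounded, $|\chi'|\le1/2$, and $\chi(t)=t^r$ near zero. Both games satisfy Assumption~\ref{as:game} and have NE zero.

By (\ref{eq:fast}), Lemma~\ref{le:avg}, and $\E\|X^k\|^2\to0$, we have $X_\perp^k=o_{L^2}(k^{-0.1})$. So the second coordinate $v_k$ of $\bar X^k$ satisfies
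\[
v_{k+1}=(1-a\la_k)v_k+\sigma_kw_2^k+o_{L^2}(k^{-1.1}).
\]
Let $\Gamma_k=\prod_{j<k}(1-a\la_j)=\Theta(k^{-a})$. Then $v_k/\Gamma_k$ converges in $L^2$ to some $Y$, and
\[
Y=v_k/\Gamma_k+\textstyle\sum_{j\ge k}\sigma_jw_2^j/\Gamma_{j+1}+o_{L^2}(k^{a-0.1}).
\]
The middle term is independent of the first and has standard deviation $\Theta(k^{a-0.1})$, so $Y$ is not constant. Since $Y$ is an $L^2$ limit of affine functions of independent Laplace variables, it has no atoms. In particular, $Y\ne0$ almost surely.

Player 1's estimate $\hat v_k$ of $x_2$ also satisfies $\hat v_k/\Gamma_k\to Y$ in $L^2$. With probability tending to one, at least half of the $k\in[N,2N)$ therefore have $|\hat v_k/\Gamma_k-Y|\le|Y|/2$. Hence, with probability tending to one,
\[
\textstyle\sum_{N\le k<2N}\la_k\chi(\hat v_k)\ge cY^rN^{-ra}.
\]
Here $g^k=\chi(\hat v_k)-\eta^k$, and $\eta^k=O(k^{-0.1})$ by Lemma~\ref{le:avg}. By (\ref{eq:sum}), $\ell\sum_{N\le k<2N}\g_k\eta^k$ differs from the last sum by $O(N^{-0.1})$. Finally, $\sum_{N\le k<2N}\sigma_k^2=O(N^{-0.2})$. As $ra<0.1$, Proposition~\ref{pr:general} gives $H_\infty=\infty$ almost surely, and so $\PP\perp\PP'$.
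\end{proof}

\section{Conclusions}
For smooth, strongly monotone, unconstrained games, no admissible tuning of the weakening-factor algorithm gives pure DP over an infinite horizon, or hides a change in the equilibrium or in the Jacobian there. With a slowly varying schedule and locally Lipschitz Jacobians, every other change of one player's gradient has a finite budget of exact order $\log(1/\delta)$. That budget tends to infinity as the noise is scaled up. For other admissible schedules the lower bound still applies, but Proposition~\ref{pr:harm} shows that more can leak, and we have not classified all distinguishable pairs in that case.

\end{document}
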